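\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Optimal exponents in the control cost]{Optimal exponents in the small-time control cost of the planar heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

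\begin{abstract}
We study the Dirichlet and Neumann heat equations on a planar sector of angle $\pi/n$, controlled from a thick set of density $\gamma$ at scale $a$. For small $\gamma$ we give a set whose control cost is at least $\exp(ca^2(n^2+\ln(1/\gamma))/T)$ for small times $T$. Conversely, for every $\eps>0$, every such set has cost at most $\exp(K_\eps a^2(n^2+\ln^{1+\eps}(\ee/\gamma))/T)$ for small $T$. The bound of Egidi and Seelmann, valid if $n$ is a power of two, has $n^3\ln^2(n/\gamma)$ in this place. Both estimates also hold, with $n=1$, on the plane and on squares and isosceles right triangles that are large enough compared with $a$. On all these domains the optimal exponent of the logarithm is therefore one.
\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\Omega\subset\RR^2$ be open, and let $\Delta_\Omega^\bullet$, $\bullet\in\{D,N\}$, be the Dirichlet or Neumann Laplacian on $L^2(\Omega)$. Given $T>0$ and a measurable set $\omega\subset\Omega$, consider the system
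\[
 \partial_tu(t)-\Delta_\Omega^\bullet u(t)=\mathbf 1_\omega v(t)\quad\text{for}\quad 0<t<T,\qquad u(0)=u_0 .
\]
Its \emph{control cost} $C_T=C_T(\Omega,\omega)\in(0,\infty]$ is the least constant such that each $u_0\in L^2(\Omega)$ can be steered to $u(T)=0$ by a control $v$ of $L^2$-norm at most $C_T\|u_0\|$. By duality, see \cite[Lemma~2.5]{NTTV}, it is also the best constant in the inequality
\begin{equation}\label{eq:obs}
 \|\ee^{T\Delta_\Omega^\bullet}u_0\|_{L^2(\Omega)}^2\le C_T^2\int_0^T\|\ee^{t\Delta_\Omega^\bullet}u_0\|_{L^2(\omega)}^2\dd t .
\end{equation}
We take $\omega=\Omega\cap S$, where $S\subset\RR^2$ is \emph{$(\gamma,a)$-thick} for some $\gamma\in(0,1]$ and $a>0$. This means that $|S\cap Q|\ge\gamma a^2$ for every axis-parallel square $Q$ of side $a$.

On the whole space, the cost is finite precisely for thick sets \cite{EV,WWZZ}. There and on cubes, the estimates of \cite{NTTV} show that $T\ln C_T$ is at most of order $a^2\ln^2(\ee/\gamma)$ as $T\to0$. The squared logarithm is also what recent work uses on the torus \cite[Section~3.2.1]{LY}. Egidi and Seelmann \cite{ES19} transferred these estimates by a reflection principle to half-spaces, orthants, certain triangles, and sectors. For the sector of angle $\pi/n$, with $n\ge4$ a power of two, they obtain the order $a^2n^3\ln^2(n/\gamma)$, see \cite[Proposition~2.7]{ES19}. All these bounds rest on a spectral inequality. That inequality has since been proved for every angle $\pi/n$, and its dependence on $\gamma$ is optimal, see \cite[Corollary~1.5 and Example~1.8]{ES21}.

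As for lower bounds, Miller \cite{Mil04} estimated $T\ln C_T$ from below in terms of the largest distance to $\omega$; see \cite{BHT} for recent extensions. This distance stays bounded as $\gamma\to0$. Laurent and L\'eautaud \cite{LL} showed that the squared logarithm is attained on spheres, on certain surfaces of revolution, and on the disc. To our knowledge, the literature does not decide whether it is attained on the domains of \cite{ES19}.

The purpose of this paper is to determine how far the planar bounds of \cite{ES19} can be improved, both in the density and in the angle. Put
\[
 \Sigma_n=\{x\ne0\colon 0<\arg x<\pi/n\},\quad \Lambda_L=(0,L)^2,\quad \mathcal T_L=\{x\in\Lambda_L\colon x_2<x_1\}.
\]
We consider the domains
\begin{equation}\label{eq:domains}
 \Sigma_n\ \ (n\in\NN),\qquad \RR^2,\qquad \Lambda_L\ \ (L\ge a),\qquad \mathcal T_L\ \ (L\ge2a),
\end{equation}
and set $n=1$ in the last three cases. Note that $\Sigma_1$ is a half-plane and $\Sigma_2$ a quadrant.

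\begin{thm}\label{thm:main}
Let $a>0$, let $\Omega$ be one of the domains \eqref{eq:domains}, and let $\bullet\in\{D,N\}$.
\begin{enumerate}
\item[(a)] There are universal constants $c,\gamma_0>0$ such that for each $\gamma\in(0,\gamma_0]$ some periodic $(\gamma,a)$-thick set $S$ satisfies
\[
 \liminf_{T\to0}T\ln C_T(\Omega,\Omega\cap S)\ge c\,a^2\bigl(n^2+\ln(1/\gamma)\bigr).
\]
\item[(b)] For each $\eps>0$ there is $K_\eps>0$, depending only on $\eps$, such that every $(\gamma,a)$-thick set $S$ satisfies
\[
 C_T(\Omega,\Omega\cap S)\le\exp\Bigl(\frac{K_\eps a^2\bigl(n^2+\ln^{1+\eps}(\ee/\gamma)\bigr)}{T}\Bigr)
\]
for $0<T\le T_0$, where $T_0>0$ depends only on $\eps$, $\gamma$, $a$, and $n$.
\end{enumerate}
\end{thm}

Thus the optimal exponents are two for $n$ and one for the logarithm, and the two contributions add rather than multiply. We do not know whether $\eps$ can be removed. The theorem is restricted to small times, to dimension two, and to the Laplacian without potential.

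The exponent one comes from counting parameters. Solutions of frequency at most $R/T$ on a square of side $R$ depend on about $R^4/T^2$ parameters. About $R^4/(T^2\ln(1/\delta))$ linear conditions make such a solution negligible on a disc of radius $\delta$. With one disc in each unit cell, we can therefore afford $R^2\approx\ln(1/\delta)$. A similar count for toral eigenfunctions at one point appears in \cite[Theorem~4.1]{GMZ}. The term $n^2$ in part~(a) is an instance of Miller's distance bound.

Most of the work goes into showing that no thick set does substantially worse. We restrict a windowed Fourier transform of the solution to a circle and apply an uncertainty principle for trigonometric polynomials. The proof of this principle borrows the auxiliary construction by linear algebra from the Siegel--Shidlovskii method \cite{Shi}, and it ends with an iteration over levels in the style of De Giorgi.

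Section~\ref{sec:appl} collects consequences of our estimates. The uncertainty principle is proved in Section~\ref{sec:abstract}, and Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Appendix~\ref{sec:app} contains an estimate for logarithmic derivatives. Throughout, $C$ denotes universal constants that may change from line to line, and $B(x,r)$ is an open disc.

\section{Applications}\label{sec:appl}

We treat the two classes of control sets from \cite{ES19} in turn. The propositions below hold for both boundary conditions.

\subsection{Control from thick sets}

Fix $a>0$, and let $\mathfrak K(\Omega,\gamma)$ be the supremum of $\limsup_{T\to0}T\ln C_T(\Omega,\Omega\cap S)$ over all $(\gamma,a)$-thick sets $S$.

\begin{prop}[The optimal exponents]
For each of the domains \eqref{eq:domains},
\[
 \lim_{\gamma\to0}\frac{\ln\mathfrak K(\Omega,\gamma)}{\ln\ln(1/\gamma)}=1 .
\]
If $\gamma\le\gamma_0$ and $n\ge\ln(\ee/\gamma)$, then $ca^2n^2\le\mathfrak K(\Sigma_n,\gamma)\le Ca^2n^2$.
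\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:main}, with arbitrarily small $\eps$ for the first claim and with $\eps=1$ for the second.
\end{proof}

\begin{prop}[The heat equation on the unit square]\label{prop:square}
For each $\eps>0$ there is $K'_\eps$ such that every $\omega\subset\Lambda_1$ of positive measure satisfies
\[
 \limsup_{T\to0}T\ln C_T(\Lambda_1,\omega)\le K'_\eps\ln^{1+\eps}(\ee/|\omega|).
\]
If $\omega$ is a disc of radius $\delta\le\delta_0$, then $\liminf_{T\to0}T\ln C_T\ge c_0\ln(1/\delta)$. Here $c_0,\delta_0>0$ are universal.
\end{prop}

\begin{proof}
The set $\omega+\ZZ^2$ is $(|\omega|,1)$-thick, so Theorem~\ref{thm:main}\,(b) applies. The lower bound is a case of Proposition~\ref{prop:lower} below.
\end{proof}

\begin{rmk}
For the Dirichlet heat equation on the unit disc with $\omega=B(0,\delta)$, the coefficient of $1/T$ in $\ln C_T$ has order $\ln^2(1/\delta)$, see \cite[Theorems~1.2 and~1.3]{LL}. It is suggested in \cite{ES19} that flatness of the boundary matters for the cost. Proposition~\ref{prop:square} shows that the square and the disc do have different exponents.
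\end{rmk}

\subsection{Control from equidistributed sets}

Let $0<\delta<G/2$. A measurable set is \emph{$(G,\delta)$-equidistributed} if it contains a disc $B(z_j,\delta)\subset Gj+\Lambda_G$ for every $j\in\ZZ^2$. For such sets and zero potential, the bound on $\Sigma_n$ in \cite[Proposition~2.14]{ES19} has order $G^2n^4\ln^2(n^2G/\delta)$.

\begin{prop}[The heat equation with equidistributed discs]
Let $\Omega$ be one of the domains \eqref{eq:domains} with $a=2G$, and let $S$ be $(G,\delta)$-equidistributed. Then, for each $\eps>0$,
\[
 \limsup_{T\to0}T\ln C_T(\Omega,\Omega\cap S)\le K''_\eps G^2\bigl(n^2+\ln^{1+\eps}(G/\delta)\bigr),
\]
where $K''_\eps$ depends only on $\eps$. If $S=\bigcup_jB(z_j,\delta)$ and $\delta\le\delta_0G$, then $\liminf_{T\to0}T\ln C_T\ge c_0G^2\ln(G/\delta)$ for every choice of the centres.
\end{prop}

\begin{proof}
The set $S$ is $(\pi\delta^2/(4G^2),2G)$-thick, which gives the upper bound. The lower bound is Proposition~\ref{prop:lower} after the scaling \eqref{eq:scaling}.
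\end{proof}

\section{Abstract result}\label{sec:abstract}

This section does not involve the heat equation. For a $2\pi$-periodic function $g$, let $\|g\|$ be its $L^2$-norm with respect to $\mathrm d\theta/2\pi$, and let $\widehat g(\ell)$ be its Fourier coefficients. For parameters $R,\tau>0$ put
\[
 \xi(\theta)=(\cos\theta,\sin\theta),\qquad E_z(\theta)=\exp\bigl(\ii\tau R\,z\cdot\xi(\theta)\bigr),\qquad z\in\RR^2,\ \theta\in\CC .
\]

\begin{thm}\label{thm:abstract}
For each $\eps\in(0,1]$ there is $R_0(\eps)$ such that the following holds for $R\ge R_0(\eps)$ and $\tau\ge\tau_0(\eps,R)$. Let $Z\subset\RR^2$ contain a point within distance $1$ of every $x$ with $2R\le|x|\le5R$. Then, for every trigonometric polynomial $g\ne0$ of degree at most $\tau R^2$, there are $z\in Z$ and $\ell\in\ZZ$ with
\[
 |\ell|\le\tau R^\eps\qquad\text{and}\qquad|\widehat{E_zg}(\ell)|>\ee^{-\tau R^\eps}\|g\| .
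\]
\end{thm}

The range of $\ell$ is optimal up to the factor $R^\eps$. Indeed, $Z$ may have only $CR^2$ points. In that case some $g\neq0$ makes all coefficients with $|\ell|\le c'\tau$ vanish, provided that $c'$ is small.

We argue by contradiction. For the rest of this section, suppose that $\|g\|=1$ and that no such pair $(z,\ell)$ exists. We take $R$ large in terms of $\eps$, and then $\tau$ large in terms of $\eps$ and $R$. Fix an integer $p\ge4/\eps$ and set
\[
 M=R^{1/p},\quad \mu=M^2,\quad \sigma=\tau\mu,\quad \alpha_i=M^i\mu/R\quad(0\le i\le p-2).
\]
Then $\mu^2\le R^\eps$, $\alpha_0\le R^{-1/2}$, and $\alpha_{p-2}=1$. We replace $Z$ by a maximal $1$-separated subset of $Z\cap B(0,6R)$. It has at most $CR^2$ points, and it comes within distance $2$ of every point of the annulus.

Define the entire functions
\[
 \Phi_z^+=\sum_{\ell\ge0}\widehat{E_zg}(\ell)\ee^{\ii\ell\theta},\qquad
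 \Phi_z^-=-\sum_{\ell<0}\widehat{E_zg}(\ell)\ee^{\ii\ell\theta},\qquad
 G_z^\pm=\frac{\Phi_z^\pm}{E_z} .
\]
The difference $G_z^+-G_z^-=g$ does not depend on $z$. In the half-plane $\pm\im\theta\ge0$, the $j$-th derivative of $\Phi_z^\pm$ is bounded by $C\|E_zg\|_{H^{j+1}}\le C_{j,R}\tau^{j+1}$.

\begin{defin}
Let $\vt\in\RR$, $\alpha\in[\alpha_0,1]$, and $A\ge1$. A point $z\in Z$ is \emph{$A$-visible at $(\vt,\alpha)$} if, for at least one of the two signs,
\[
 \sup_{B(\vt\pm\ii\alpha,\alpha/2)}|\Phi_z^\pm|>\ee^{-A\sigma}.
\]
We denote by $N(A)$ the maximum over $\vt$ of the number of points that are $A$-visible at $(\vt,\alpha_0)$.
\end{defin}

The function $N$ is nondecreasing. Only finitely many levels $A$ will be used, and they depend on $p$ alone. By our assumption, $|\Phi_z^\pm|\le\ee^{-\tau R^\eps/3}$ for $\pm\im\theta\ge1/2$. Hence,
\begin{equation}\label{eq:top}
 \text{no point is $A$-visible at $(\vt,1)$ if $A\le\mu/3$.}
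\end{equation}
The plan is to show that some points are visible at height $\alpha_0$, and that only few of them can be lost from one height to the next.

We call $P=\sum_{j=0}^rQ_j(\theta)(\tau^{-1}\partial_\theta)^j$ \emph{admissible} on a disc $U$ if the $Q_j$ are polynomials with $|Q_j|\le1$ on $U$. Here $U$ always has real centre and radius at most $12$, and $r$ is bounded in terms of $\eps$ and $R$. For such $P$ put
\[
 H_z^\pm=E_zPG_z^\pm=\sum_{j=0}^rQ_j\,\bigl(\tau^{-1}\partial_\theta-\ii R\,z\cdot\xi'(\theta)\bigr)^j\Phi_z^\pm .
\]
Since $\tau$ is large,
\begin{equation}\label{eq:H}
 H_z^+-H_z^-=E_zPg,\qquad |H_z^\pm|\le\ee^\sigma\ \text{ on }U\cap\{\pm\im\theta\ge0\}.
\end{equation}
If $z$ is not $A$-visible at $(\vt,\alpha)$ and $B(\vt,5\alpha)\subset U$, then Cauchy's estimates give
\begin{equation}\label{eq:small}
 |H_z^\pm|\le\ee^{(1-A)\sigma}\quad\text{on }B(\vt\pm\ii\alpha,\alpha/4)\text{ for both signs.}
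\end{equation}

We use Hadamard's three circles theorem with radii $\alpha/4$, $3\alpha$, $4\alpha$ in the following form. Let $F$ be holomorphic with $|F|\le X$ on $B(\vt,5\alpha)$, and let $|F|\le\eta X$, $\eta\le1$, on one of the discs $B(\vt\pm\ii\alpha,\alpha/4)$. Then
\begin{equation}\label{eq:three}
 |F|\le\eta^{1/10}X\quad\text{on }B(\vt,2\alpha).
\end{equation}

Finally, fix $\vt\in\RR$ and $x\in5\ZZ\cap[2R,3R]$. For each $y\in\ZZ\cap[-3R,3R]$ choose a point of $Z$ within distance $2$ of $x\xi(\vt)+y\xi'(\vt)$. We call this sequence of points a \emph{row for $\vt$}. There are at least $R/6$ rows for $\vt$, and they are pairwise disjoint. Consecutive points of a row have distance at most $5$. The first point satisfies $z\cdot\xi'(\vt)\le-2R$, and the last one satisfies $z\cdot\xi'(\vt)\ge2R$.

\begin{lemma}\label{lem:row}
Let $P$ be admissible on $U\supset B(\vt,5\alpha_0)$. If \eqref{eq:small} holds with $\alpha=\alpha_0$ for all points of some row for $\vt$, then
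\[
 |Pg|\le\ee^{(30-A/10)\sigma}\quad\text{on }[\vt-\alpha_0,\vt+\alpha_0].
\]
In particular, $N(400)\ge1$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:modE}
 |E_z(\theta)|=\exp\bigl(-\tau R\,z\cdot\xi'(\re\theta)\sinh(\im\theta)\bigr).
\end{equation}
Let $z,z'$ be consecutive points of the row. Then $|E_{z-z'}|\le\ee^{26\sigma}$ on $B(\vt,5\alpha_0)$, and \eqref{eq:H} gives
\[
 F:=E_z(PG_z^+-PG_{z'}^+)=H_z^+-E_{z-z'}H_{z'}^+=H_z^--E_{z-z'}H_{z'}^- .
\]
The last two expressions show that $|F|\le2\ee^{27\sigma}$ on the upper and on the lower half of this disc, respectively. By \eqref{eq:small} and \eqref{eq:three}, $|F|\le2\ee^{(27-A/10)\sigma}$ on $B(\vt,2\alpha_0)$.

The bound on the degree of $g$ gives $|Pg|\le\ee^{\sigma+\tau R^2|\im\theta|}$ on $U$. For the last point $z$ of the row, $z\cdot\xi'(\re\theta)\ge R$ on $B(\vt,5\alpha_0)$. Hence $|E_zPg|\le\ee^\sigma$ on the upper half of this disc by \eqref{eq:modE}, and $|H_z^-|\le2\ee^\sigma$ on the whole disc by \eqref{eq:H}. Now \eqref{eq:three} yields $|H_z^-|\le2\ee^{(1-A/10)\sigma}$ on $B(\vt,2\alpha_0)$. In the same way, this bound holds for $H_z^+$ if $z$ is the first point.

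Denote the row by $z_0,\dots,z_m$. Then
\[
 Pg=PG_{z_0}^++\sum_{j=0}^{m-1}\bigl(PG_{z_{j+1}}^+-PG_{z_j}^+\bigr)-PG_{z_m}^- .
\]
Since $m\le6R$ and $|E_z|=1$ on $\RR$, the estimate follows. If $N(400)=0$, then the choice $P=1$ gives $|g|\le\ee^{-10\sigma}$ on $\RR$, which contradicts $\|g\|=1$.
\end{proof}

Next we show that $g$ almost solves a differential equation whose order is controlled by the number of visible points.

\begin{lemma}\label{lem:ode}
Let $\vt\in\RR$, $\beta\in[\alpha_0,1]$, $A'\ge1$, and
\[
 r=\lfloor168A'\beta N(A')\mu^{-1}\ln R\rfloor .
\]
There is an admissible $P$ of order at most $r$ on $U=B(\vt,12\beta)$ such that $\deg Q_j\le\sigma/\ln R$, $\max_j\sup_U|Q_j|=1$, and
\[
 |Pg|\le\ee^{(30-A'/10)\sigma}\quad\text{on }I=[\vt-6\beta,\vt+6\beta].
\]
\end{lemma}

\begin{proof}
Cover $I$ by at most $7\beta/\alpha_0$ intervals $[\vt'-\alpha_0,\vt'+\alpha_0]$ with $\vt'\in I$. For each $\vt'$, some row for $\vt'$ has at most $6N(A')/R$ points that are $A'$-visible at $(\vt',\alpha_0)$. For these points and both signs, we require that $H_z^\pm$ vanish at $\vt'\pm\ii\alpha_0$ to order $\lceil A'\sigma\rceil$. This amounts to at most
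\[
 \frac{7\beta}{\alpha_0}\cdot\frac{6N(A')}{R}\cdot4A'\sigma=168A'\beta N(A')\frac\sigma\mu
\]
linear conditions on the polynomials $Q_j$. These have more than $(r+1)\sigma/\ln R$ coefficients in total. Hence there is a nonzero solution, which we normalize as stated.

By \eqref{eq:H} and the Schwarz lemma on $B(\vt'\pm\ii\alpha_0,\alpha_0)$, the visible points of the chosen row satisfy \eqref{eq:small} at $(\vt',\alpha_0)$ with level $A'$. The other points of the row satisfy it automatically. It remains to apply Lemma~\ref{lem:row}.
\end{proof}

An equation of order $r$ has at most $r$ characteristic roots. This limits the number of points that can be lost between two heights.

\begin{lemma}\label{lem:step}
For each $A\ge1$ there are $A'\ge A$ and $C_A$, depending only on $A$, with the following property. Let $\vt\in\RR$, $\alpha=\alpha_i$, and $\beta=\alpha_{i+1}$. Let $J$ be the set of points that are $A$-visible at $(\vt,\alpha)$ but not $A'$-visible at $(\vt,\beta)$. Then
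\[
 \#J\le C_A\frac{\ln R}{M}N(A').
\]
\end{lemma}

\begin{proof}
We may assume that $J\neq\emptyset$. Let $A'\ge300$, to be fixed below. Take $P$, $r$, and $I$ from Lemma~\ref{lem:ode}, and put $\eta=\ee^{(30-A'/10)\sigma}\le1$.

\emph{Step 1: For $z\in J$, the functions $G_z^\pm$ almost solve the same equation.} Let $h=H_z^\pm$ for $\pm\im\theta>0$, and let
\[
 \mathcal C(\theta)=\frac1{2\pi\ii}\int_I\frac{(E_zPg)(s)}{s-\theta}\dd s,\qquad\text{so that}\qquad|\mathcal C(\theta)|\le C\eta\ln\Bigl(2+\frac\beta{|\im\theta|}\Bigr).
\]
By \eqref{eq:H}, the functions $h$ and $\mathcal C$ have the same jump across $I$. Thus $h-\mathcal C$ extends holomorphically to $B(\vt,6\beta)$. Averaging over discs of radius $\beta$ gives $|h-\mathcal C|\le C\ee^\sigma$ on $B(\vt,5\beta)$. On $B(\vt+\ii\beta,\beta/4)$ we have $|h-\mathcal C|\le C\eta$ by \eqref{eq:small}. Hence $|h-\mathcal C|\le C\ee^\sigma\eta^{1/10}$ on $B(\vt,2\beta)$ by \eqref{eq:three}, and therefore
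\begin{equation}\label{eq:almost}
 |H_z^\pm|\le\ee^{(5-A'/100)\sigma}\quad\text{on }B(\vt\pm\ii\alpha,\alpha/2).
\end{equation}

\emph{Step 2: Passage to the characteristic equation.} At least half of the points of $J$ are visible with the same sign. We assume that this sign is $+$, the other case being identical. Let $\mathcal D=B(\vt+\ii\alpha,\alpha/2)$, and let $Q_*$ be a coefficient of $P$ with $\sup_U|Q_*|=1$. Since $U\subset B(\vt+\ii\alpha,13\beta)$, the bound on the degree gives
\[
 \sup_{\mathcal D}|Q_*|\ge(26M)^{-\sigma/\ln R}\ge\ee^{-\sigma}.
\]
We apply Lemma~\ref{lem:logder} on $B(\vt+\ii\alpha,\alpha)$, with $Y=(A+1)\sigma$, to $Q_*$ and to the functions $\ee^{-\sigma}\Phi_z^+$ of these points. By Fubini's theorem, there are $\theta_*\in\mathcal D$ and $J'\subset J$ with $\#J'\ge\#J/3$ such that, at $\theta_*$ and for all $z\in J'$,
\[
 |Q_*|,\ |\Phi_z^+|\ge\ee^{-C_0A\sigma},\qquad|(\ln\Phi_z^+)'|\le\frac{C_0A\sigma}\alpha,\qquad(\ln\Phi_z^+)^{(j)}=O(\tau^{2j/3})
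\]
for $2\le j\le r$. Here $C_0$ is universal, and the implied constants depend only on $\eps$ and $R$.

Set $w_z=\tau^{-1}(\ln G_z^+)'(\theta_*)$. Then
\begin{equation}\label{eq:wz}
 |w_z+\ii R\,z\cdot\xi'(\theta_*)|\le C_0A\mu/\alpha\le C_0AR .
\end{equation}
The derivatives of $\ln E_z$ are $O(\tau)$. The chain rule thus gives
\[
 \frac{(\tau^{-1}\partial_\theta)^jG_z^+}{G_z^+}(\theta_*)=w_z^j+O(\tau^{-2/3}),\qquad0\le j\le r .
\]
Consider the polynomial $q(w)=\sum_jQ_j(\theta_*)w^j/\max_j|Q_j(\theta_*)|$. Since $PG_z^+/G_z^+=H_z^+/\Phi_z^+$, estimate \eqref{eq:almost} implies
\[
 |q(w_z)|\le\ee^{(5+2C_0A-A'/100)\sigma}+O(\tau^{-2/3}).
\]
We now fix $A'=100(6+2C_0A)$, so that $q(w_z)=O(\tau^{-2/3})$ for $z\in J'$.

\emph{Step 3: Counting.} If $|w-w'|\ge1$, then $1+|w'|\le(2+|w|)|w-w'|$. The largest coefficient of $q$ has modulus one. Factorizing $q$, we see that $|q(w)|\ge(2+|w|)^{-r}$ whenever $w$ has distance at least $1$ from all roots of $q$. Since $|w_z|\le CAR$ and $\tau$ is large, each $w_z$ with $z\in J'$ therefore lies within distance $1$ of one of the at most $r$ roots.

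If $z$ and $z'$ belong to the same root, then $|(z-z')\cdot\xi'(\theta_*)|\le CA$ by \eqref{eq:wz}. Write $\theta_*=\theta_1+\ii\theta_2$. Then $\theta_2\ge\alpha/2$ and
\[
 \xi'(\theta_*)=\xi'(\theta_1)\cosh\theta_2-\ii\,\xi(\theta_1)\sinh\theta_2 .
\]
So the points belonging to one root lie in a rectangle with sides $CA$ and $CA/\alpha$. As $Z$ is $1$-separated, there are at most $CA^2/\alpha$ of them. We conclude that
\[
 \#J\le\frac{CA^2r}\alpha\le CA^2A'\,\frac{M\ln R}\mu N(A'),
\]
which is the claim because $\mu=M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Given $A_0\ge1$, define $A_{i+1}=A_i'$ by Lemma~\ref{lem:step}, and suppose that $A_{p-2}\le\mu/3$. Let $z$ be $A_0$-visible at $(\vt,\alpha_0)$. By \eqref{eq:top}, there is $i<p-2$ such that $z$ is $A_i$-visible at $(\vt,\alpha_i)$ but not $A_{i+1}$-visible at $(\vt,\alpha_{i+1})$. Summing the bound of Lemma~\ref{lem:step} over $i$ gives
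\[
 N(A_0)\le C_{A_0,p}\frac{\ln R}MN(A_{p-2}).
\]
We apply this $2p+1$ times in succession, starting from the level $400$. The levels that occur depend only on $p$, so they are below $\mu/3$ for large $R$. Since $N\le CR^2=CM^{2p}$, we obtain
\[
 1\le N(400)\le C_p(\ln R)^{2p+1}R^{-1/p}.
\]
This is false for large $R$, which completes the proof.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Throughout this section $\tau=1/T$, and $T$ is small. We identify $\RR^2$ with $\CC$ and write $\partial,\bar\partial$ for the Wirtinger derivatives, so that $\Delta=4\partial\bar\partial$. We begin with four standard facts. First, \eqref{eq:obs} implies
\begin{equation}\label{eq:scaling}
 C_T(\Omega,\omega)=s^{-1}C_{T/s^2}(\Omega/s,\omega/s),\qquad s>0 .
\end{equation}
Second, measurable sets $E,F\subset\Omega$ satisfy the Davies--Gaffney estimate \cite{Dav}
\begin{equation}\label{eq:DG}
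 \|\mathbf 1_F\,\ee^{t\Delta_\Omega^\bullet}\mathbf 1_E\|\le\ee^{-\dist(E,F)^2/(4t)} .
\end{equation}

Third, let $W$ be the group generated by the reflections in the sides of a domain $\Omega$ from \eqref{eq:domains}. The images of $\Omega$ under $W$ tile the plane. Let $X^\bullet f$ be the extension of $f\in L^2(\Omega)$ to $\RR^2$ by odd ($\bullet=D$) or even ($\bullet=N$) reflections. The method of images gives
\begin{equation}\label{eq:images}
 X^\bullet\ee^{t\Delta_\Omega^\bullet}f=\ee^{t\Delta}X^\bullet f,
\end{equation}
where $\ee^{t\Delta}$ is convolution with the Gauss kernel.

Fourth, $u(t)=\ee^{t\Delta}u_0$ extends holomorphically to $\re t>0$ and $x\in\CC^2$. Let $z\in\RR^2$, $|x-z|\le2$, $\re t\ge T/4$, and $|t|\le3T$. Then the kernel at $x-y$ is bounded by $\tau\exp(C\tau-\tau|y-z|^2/C)$. Hence, in this range,
\begin{equation}\label{eq:kernel}
 |u(t,x)|\le\ee^{C\tau}I_z,\qquad I_z=\int_{\RR^2}\ee^{-|y-z|}|u_0(y)|\dd y .
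\end{equation}

\subsection{The lower bound}

\begin{prop}\label{prop:lower}
There are universal constants $c_0>0$ and $\delta_0\in(0,1/4]$ with the following property. Let $\Omega$ be one of the domains \eqref{eq:domains} with $a=1$. Let $Z$ have at most one point in each cell $j+[0,1)^2$, $j\in\ZZ^2$, and let $\omega\subset\Omega\cap\bigcup_{z\in Z}B(z,\delta)$ be measurable, where $\delta\le\delta_0$. Then
\[
 \liminf_{T\to0}T\ln C_T(\Omega,\omega)\ge c_0\ln(1/\delta).
\]
\end{prop}

\begin{proof}
Let $R\ge1$ and $\rho=\min\{R,L/2\}\ge1/2$, with $L=\infty$ for the unbounded domains. Choose an open square $Q\subset\Omega$ of side $\rho$. Let $\mathcal V$ be the span of the Dirichlet eigenfunctions of $Q$ with eigenvalue at most $\tau^2R^2$, extended by zero. For small $T$ we have $\dim\mathcal V\ge(\rho\tau R/5)^2$.

Let $f\in\mathcal V$ with $\|f\|=1$, and put $u(t)=\ee^{t\Delta_\Omega^\bullet}f$. Then $f\in H_0^1(\Omega)$ and $\|\nabla f\|\le\tau R$. Jensen's inequality for the spectral measure of $f$ gives
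\begin{equation}\label{eq:jensen}
 \|u(2T)\|\ge\ee^{-2\tau R^2}.
\end{equation}
By \eqref{eq:DG}, the norm of $u(t)$ on $\{\dist(\cdot,Q)\ge6R\}$ is at most $\ee^{-4\tau R^2}$ for $t\le2T$. Let $Z'$ consist of the centres whose discs meet the rest of $\Omega$. Then $\#Z'\le C\rho^2$.

Put $k=\lceil D_0\tau R^2\rceil$ and $m=\lceil k/\ln(1/\delta)\rceil\le k$, with a universal constant $D_0$ fixed below. For $\tilde u=X^\bullet u$ we impose the conditions
\[
 \partial_t^j\partial^\ell\tilde u(3T/2,z)=\partial_t^j\bar\partial^\ell\tilde u(3T/2,z)=0,\qquad z\in Z',\quad \ell<m,\quad j<2k .
\]
For small $T$, their number is at most $CD_0^2\rho^2\tau^2R^4/\ln(1/\delta)$. This is less than $\dim\mathcal V$ if $R^2=c_0\ln(1/\delta)$ with $c_0$ small in terms of $D_0$. We take $\delta_0$ so small that $R\ge1$, and choose a normalized $f\in\mathcal V$ that satisfies all the conditions.

Since $4\partial\bar\partial\tilde u=\partial_t\tilde u$, each derivative of $\tilde u$ of order less than $k$ in $t$ and less than $m$ in $x$ vanishes at $(3T/2,z)$. By \eqref{eq:images} and \eqref{eq:kernel}, $|\tilde u|\le\ee^{C\tau}$ on the polydisc $|t-3T/2|\le T$, $|x_i-z_i|\le1$, once $T$ is small. On $(T,2T)\times B(z,\delta)$, the Taylor series therefore gives
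\[
 |\tilde u|\le C\ee^{C\tau}\bigl((2\delta)^m+2^{-k}\bigr)\le C\ee^{C\tau-k/2}\le\ee^{-4\tau R^2},
\]
provided that $D_0$ is large enough. Altogether, $\|u\|_{L^2((T,2T)\times\omega)}\le C\rho\,\ee^{-4\tau R^2}$. We insert the initial datum $u(T)$ into \eqref{eq:obs} and use \eqref{eq:jensen}. This yields $\liminf_{T\to0} T\ln C_T\ge2R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a)]
By \eqref{eq:scaling} we may assume that $a=1$. Let $\gamma_0=\pi\delta_0^2$, define $\delta$ by $\gamma=\pi\delta^2$, and put
\[
 S=\bigcup_{j\in\ZZ^2}B\bigl(j+(\tfrac12,\tfrac34),\delta\bigr).
\]
This set is $(\gamma,1)$-thick, and Proposition~\ref{prop:lower} gives the lower bound $\frac{c_0}2\ln(1/\gamma)$. That proves the claim if $n=1$.

For $n\ge2$, the set $\Sigma_n\cap B(0,n/(2\pi))$ lies in the strip $0<x_2<1/2$, which does not meet $S$. Take a normalized $u_0$ supported in $\Sigma_n\cap B(0,n/(4\pi))$. The left-hand side of \eqref{eq:obs} tends to $1$ as $T\to0$, so \eqref{eq:DG} gives the lower bound $n^2/(64\pi^2)$. The mean of the two bounds has the required form.
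\end{proof}

\subsection{The upper bound}

The first lemma reduces the problem to the plane. Part~(a) is the reflection principle of \cite{ES19} with all reflections carried out at once, as suggested in \cite[Remark~4.3]{ES19}.

\begin{lemma}\label{lem:unfold}
Let $\Omega$ be one of the domains \eqref{eq:domains}, let $S$ be $(\gamma,a)$-thick, and put $\omega=\Omega\cap S$ and $\tilde\omega=\bigcup_{w\in W}w(\omega)$. Then
\begin{enumerate}
\item[(a)] $C_T(\Omega,\omega)\le C_T(\RR^2,\tilde\omega)$;
\item[(b)] $|\tilde\omega\cap B(x,3a)|\ge\gamma a^2$ whenever $|x|\ge2na$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Omega=\RR^2$ there is nothing to prove.

(a). For sectors, $W$ is finite, and the claim follows from \eqref{eq:obs} and \eqref{eq:images}. For bounded $\Omega$, the function $\tilde u(t)=\ee^{t\Delta}X^\bullet f$ is periodic. By density we may assume that $X^\bullet f$ is smooth. Let $\phi\in C_c^\infty(\RR^2)$ with $\|\phi\|=1$, and put $\phi_\rho=\phi(\cdot/\rho)$. Then $(\partial_t-\Delta)(\phi_\rho\tilde u)$ is bounded in $L^2(\RR^2)$, uniformly in $\rho\ge1$ and $t\le T$. By Duhamel's formula, so is $\ee^{t\Delta}(\phi_\rho X^\bullet f)-\phi_\rho\tilde u(t)$. Insert $\phi_\rho X^\bullet f$ into \eqref{eq:obs} on the plane and divide by $\rho^2$. As $\rho\to\infty$, the spatial integrals tend to the mean values of $|\tilde u|^2$ and $\mathbf 1_{\tilde\omega}|\tilde u|^2$. This gives \eqref{eq:obs} on $\Omega$.

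(b). We may assume that $x\in\overline\Omega$. It suffices to find an axis-parallel square of side $a$ in $\overline\Omega\cap B(x,3a)$. For $\Lambda_L$ and $\mathcal T_L$ this is possible for every $x\in\overline\Omega$: contract $\Omega$ towards $x$ by the factor $a/L$ or $2a/L$, respectively. For $\Sigma_n$, let $r=|x|\ge2na$. There is $y$ with $|y|=r$, $|x-y|\le2a$, and $2a/r\le\arg y\le\pi/n-2a/r$. Its distance to the boundary is at least $r\sin(2a/r)\ge a$, and $B(y,a)$ contains the desired square.
\end{proof}

The unfolded set is thus thick outside a disc. It remains to prove the following.

\begin{prop}\label{prop:upper}
For each $\eps\in(0,1/4]$ there is $R_1(\eps)$ with the following property. Let $\gamma\in(0,1]$, and let $R\ge R_1(\eps)$ satisfy $R^{2-2\eps}\ge\ln(\ee/\gamma)$. Let $S\subset\RR^2$ satisfy $|S\cap Q|\ge\gamma$ for each cell $Q=j+[0,1]^2$, $j\in\ZZ^2$, that does not meet $B(0,R)$. Then
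\[
 C_T(\RR^2,S)\le\ee^{CR^2/T}\quad\text{for }0<T\le T_0(\eps,R,\gamma).
\]
\end{prop}

We keep these hypotheses in the next two lemmas, and call the cells just mentioned \emph{good}. Put $\lambda=R^\eps$ and $u(t)=\ee^{t\Delta}u_0$ with $u_0\in L^2(\RR^2)$. Let $\Pi_\nu$ be the orthogonal projection onto the angular Fourier modes $|\ell|\le\nu$, on the circle as well as on the plane. The first lemma says that a good cell determines the low angular modes of $u(T)$ on a large disc.

\begin{lemma}\label{lem:modes}
There is a universal $D_1$ such that each good cell $Q$ contains a point $z$ with
\[
 \|\Pi_{2\tau\lambda^2}u(T,z+\cdot)\|_{L^2(B(0,500R))}\le\ee^{D_1\tau R^2}O_Q+\ee^{-2\tau R^2}I_z,
\]
where $O_Q=\|u\|_{L^2((0,T)\times(S\cap Q))}$.
\end{lemma}

\begin{proof}
Let $b=\ln(\ee/\gamma)$, and divide $Q$ into squares of side $\delta=1/\lceil\ee^{12b}\rceil$. One of them, $Q'$, satisfies $|S\cap Q'|\ge\gamma\delta^2$. Let $z$ be its centre. With a universal $D\ge4$ fixed at the end, put
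\[
 m=\lceil D\tau R^2/b\rceil\ge4\tau\lambda^2,\qquad\eta=\ee^{-D\tau R^2}.
\]
Let $X=\ee^{C\tau}I_z$ be the bound in \eqref{eq:kernel}. For $0\le\ell\le2\tau\lambda^2$ consider $\psi(t)=\partial^\ell u(t,z)/\ell!$. This is the coefficient of $w^\ell$ in the power series of $u(t,z+(w/2,-\ii w/2))$. In particular, $|\psi|\le X$ for $|t-T|\le3T/4$.

For $t\in[T/2,T]$, let $p_t$ be the Taylor polynomial of $u(t)$ at $z$ of degree $m$. Then $|u(t)-p_t|\le\delta^mX$ on $Q'$. The Remez inequality of \cite{BG} states that a polynomial $p$ of degree at most $m$ in two variables satisfies
\[
 \sup_{Q'}|p|\le(8|Q'|/|E|)^m\sup_E|p|
\]
for each $E\subset Q'$ of positive measure. It extends to complex $p$ by taking real parts. By Chebyshev's inequality, $|u(t)|\le(2/\gamma)^{1/2}\delta^{-1}\|u(t)\|_{L^2(S\cap Q)}$ on a set $E\subset Q'$ with $|E|\ge\gamma\delta^2/2$. Moreover, Bernstein's growth estimate in each variable bounds $p_t$ by $6^m\sup_{Q'}|p_t|$ on the polydisc of radius $\delta/2$ about $z$. Since $\ell\le m/2$, Cauchy's estimate gives
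\[
 |\psi(t)|\le(96/\gamma)^m\delta^{-m/2}\Bigl((2/\gamma)^{1/2}\delta^{-1}\|u(t)\|_{L^2(S\cap Q)}+\delta^mX\Bigr).
\]
We have $96\delta^{1/2}/\gamma\le\ee^{-b}$, and hence
\[
 Y:=T^{-1/2}\|\psi\|_{L^2(T/2,T)}\le\ee^{CD\tau R^2}O_Q+\eta X .
\]

The function $T^{-1}\int_T^t\psi$ is bounded by $Y\le X$ on $[T/2,T]$ and by $X$ for $|t-T|\le3T/4$. The two-constants theorem and Cauchy's estimate give a universal $\kappa\in(0,1)$ such that
\[
 \Psi:=\sup_{|t-T|\le T/2}|\psi|\le CY^\kappa X^{1-\kappa}\le C(\eta^{\kappa-1}Y+\eta^\kappa X)\le\ee^{CD\tau R^2}O_Q+C\eta^\kappa X .
\]
Since $4\partial\bar\partial u=\partial_tu$, the $\ell$-th angular coefficient of $u(T,z+\cdot)$ at radius $r$ equals
\[
 \sum_{j\ge0}\frac{r^{\ell+2j}\,\ell!}{4^j\,j!\,(\ell+j)!}\,\psi^{(j)}(T).
\]
As $|\psi^{(j)}(T)|\le j!\,(2\tau)^j\Psi$, its modulus is at most $r^\ell\ee^{\tau r^2/2}\Psi\le\ee^{C\tau R^2}\Psi$ for $r\le500R$. Negative modes are treated in the same way with $\bar\partial$. We sum over the modes, integrate in $r$, and choose $D$ large.
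\end{proof}

\begin{lemma}\label{lem:interp}
With $D_2=D_1+1$, we have
\[
 \|u(T)\|\le\ee^{D_2\tau R^2}\|u\|_{L^2((0,T)\times S)}+\ee^{-\tau R^2}\|u_0\|\quad\text{for }T\le T_0(\eps,R,\gamma).
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails, and normalize $f=u(T)$ by $\|f\|=1$. Then $\|u_0\|\le\ee^{\tau R^2}$ and $\|u\|_{L^2((0,T)\times S)}\le\ee^{-D_2\tau R^2}$. Let $Z$ be the set of points from Lemma~\ref{lem:modes}, and let $\mathcal B=B(0,500R)$. Since $\sum_zI_z^2\le C\|u_0\|^2$, we obtain
\begin{equation}\label{eq:low}
 \sum_{z\in Z}\|\Pi_{2\tau\lambda^2}f(z+\cdot)\|_{L^2(\mathcal B)}^2\le C\ee^{-2\tau R^2}.
\end{equation}

\emph{Step 1: Restriction to circles.} Let $\mathcal F$ be the unitary Fourier transform, and let $\chi(x)=\ee^{-\tau\lambda|x|^2/R^2}$. For $y\in\RR^2$ and $k>0$ put
\[
 g_{y,k}(\theta)=\mathcal F[\chi\,f(y+\cdot)](\tau k\xi(\theta)),\qquad \mathrm d\mathfrak m=2\pi\tau^2\|\chi\|^{-2}k\dd k\dd y .
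\]
By Plancherel's theorem,
\[
 \int|\mathcal F[\chi\,f(y+\cdot)]|^2\dd y=|\mathcal F\chi|^2*|\mathcal Ff|^2,\qquad\text{and hence}\qquad\int\|g_{y,k}\|^2\dd\mathfrak m=1 .
\]
The norm of $\mathcal Ff$ outside $B(0,2\tau R)$ is at most $\ee^{-4\tau R^2}\|u_0\|\le\ee^{-3\tau R^2}$. The norm of $\mathcal F\chi/\|\chi\|$ outside $B(0,\tau R)$ tends to zero as $\tau\to\infty$. Thus
\begin{equation}\label{eq:mass}
 \int_{k\le3R}\|g_{y,k}\|^2\dd\mathfrak m\ge\tfrac12 .
\end{equation}
Below, $\lesssim$ allows a factor that depends on $R$ and grows polynomially in $\tau$.

\emph{Step 2: High modes.} Let $\nu_k=4\tau(kR+\lambda)$ and $s=\lambda/(kR+\lambda)\le1$. For real $\theta$,
\[
 |g_{y,k}(\theta\pm\ii s)|\le\int\chi(x)\ee^{2\tau\lambda|x|/R}|f(y+x)|\dd x\le\ee^{2\tau\lambda}(\chi^{1/2}*|f|)(y).
\]
Since $s\nu_k=4\tau\lambda$, Parseval's identity on the two shifted lines gives
\begin{equation}\label{eq:high}
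 \int_{k\le3R}\|(1-\Pi_{\nu_k})g_{y,k}\|^2\dd\mathfrak m\lesssim\ee^{-4\tau\lambda}.
\end{equation}

\emph{Step 3: Low modes.} Let $z\in Z$ and $w=z-y$ with $|w|\le400R$. The function $\ee^{\ii\tau kw\cdot\xi}g_{y,k}$ is the restriction of $\mathcal F[\chi(w+\cdot)f(z+\cdot)]$ to the circle of radius $\tau k$. Since $\mathcal F$ commutes with $\Pi_\nu$, we estimate $\Pi_{\tau\lambda^2}[\chi(w+\cdot)f(z+\cdot)]$.

Split $f(z+\cdot)$ into its modes $|\ell|\le2\tau\lambda^2$ on $\mathcal B$, its other modes on $\mathcal B$, and its part outside $\mathcal B$. For the second part, only the modes $|\ell|>\tau\lambda^2$ of $\chi(w+\cdot)$ contribute. Shifting the polar angle by $\pm\ii$ shows that, at every radius, the $\ell$-th coefficient of $\chi(w+\cdot)$ is bounded by
\[
 \ee^{-|\ell|+2\tau\lambda|w|^2/R^2}\le\ee^{C\tau\lambda-|\ell|}.
\]
As $\lambda$ is large, these bounds sum over $|\ell|>\tau\lambda^2$ to at most $\ee^{-2\tau\lambda}$. Outside $\mathcal B$ we have $|w+x|\ge|x|/5$, and so $\chi(w+x)\le\ee^{-2\tau\lambda-|x|/R}$. Consequently,
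\begin{multline*}
 \|\Pi_{\tau\lambda^2}[\chi(w+\cdot)f(z+\cdot)]\|\\
 \le\|\Pi_{2\tau\lambda^2}f(z+\cdot)\|_{L^2(\mathcal B)}+C\ee^{-2\tau\lambda}\|\ee^{-|\cdot|/R}f(z+\cdot)\| .
\end{multline*}
We square, integrate over $w$, sum over $z$, and use \eqref{eq:low}. This yields
\begin{equation}\label{eq:gap}
 \int\sum_{z\in Z,\ |z-y|\le400R}\|\Pi_{\tau\lambda^2}(\ee^{\ii\tau k(z-y)\cdot\xi}g_{y,k})\|^2\dd\mathfrak m\lesssim\ee^{-4\tau\lambda}.
\end{equation}

\emph{Step 4: The contradiction.} By \eqref{eq:mass}, there is $(y,k)$ with $0<k\le3R$ at which the integrands in \eqref{eq:high} and \eqref{eq:gap} have sum less than $\ee^{-3\tau\lambda}\|g_{y,k}\|^2$. The trigonometric polynomial $g=\Pi_{\nu_k}g_{y,k}$ is then nonzero, and
\begin{equation}\label{eq:final}
 \|\Pi_{\tau\lambda^2}(\ee^{\ii\tau k(z-y)\cdot\xi}g)\|\le\ee^{-\tau\lambda}\|g\|\quad\text{for all }z\in Z,\ |z-y|\le400R .
\end{equation}

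Suppose first that $kR\le\lambda$, and pick any such $z$. The derivative of $\ee^{\ii\tau k(z-y)\cdot\xi}g$ has norm at most $408\tau\lambda\|g\|$. By \eqref{eq:final}, its norm is at least $\tau\lambda^2\|g\|/2$. This is impossible because $\lambda$ is large.

Now let $kR>\lambda$, and put $R_*=\lceil\sqrt{8kR}\,\rceil$. For $R'\in\{R_*,2R_*\}$, the number $\rho=R'^2/k$ lies in $[8R,64R]$. The two corresponding annuli $\{2\rho\le|x-y|\le5\rho\}$ have distance at least $24R$ from each other. We choose $R'$ so that its annulus misses $B(0,2R)$ and is therefore covered by good cells. Since $k/R'\le\sqrt{3/8}$, the set
\[
 Z'=\{k(z-y)/R'\colon z\in Z,\ |z-y|\le400R\}
\]
contains a point within distance $1$ of every $x$ with $2R'\le|x|\le5R'$. The degree of $g$ is at most $8\tau kR\le\tau R'^2$.

Finally, $R'$ is an integer with $\sqrt\lambda\le R'\le14R$. Hence $R'\ge R_0(\eps/2)$ and $R'^{\eps/2}\le\lambda$, and we may assume that $\tau\ge\tau_0(\eps/2,R')$. Theorem~\ref{thm:abstract}, applied with $\eps/2$, $R'$, and $Z'$, contradicts \eqref{eq:final}.
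\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We use the telescoping argument of \cite{Mil10}. Let $D_3=2D_2+1$, $q=D_3/(D_3+1)$, and $\phi(t)=\ee^{-D_3R^2/t}$. Squaring the inequality of Lemma~\ref{lem:interp} gives
\[
 \phi(t)\|u(s+t)\|^2-\phi(qt)\|u(s)\|^2\le\|u\|_{L^2((s,s+t)\times S)}^2
\]
for $s\ge0$ and $0<t\le T_0$. Take $s=q^{j+1}T$ and $t=(1-q)q^jT$, and sum over $j\ge0$. We obtain $\phi((1-q)T)\|u(T)\|^2\le\|u\|_{L^2((0,T)\times S)}^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(b)]
By \eqref{eq:scaling} we may assume that $6a=1$; the prefactor there is absorbed for small $T$. By Lemma~\ref{lem:unfold}\,(b), $|\tilde\omega\cap Q|\ge\gamma/36$ for each unit cell $Q$ that does not meet $B(0,n)$. Choose $\eps'\in(0,1/4]$ with $1/(1-\eps')\le1+\eps$, and let
\[
 R^2=\max\bigl\{R_1(\eps')^2,\ n^2,\ \ln^{1+\eps}(36\ee/\gamma)\bigr\}.
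\]
Proposition~\ref{prop:upper} and Lemma~\ref{lem:unfold}\,(a) give $C_T(\Omega,\omega)\le\ee^{CR^2/T}$ for $T\le T_0(\eps,\gamma,n)$. This completes the proof.
\end{proof}

\appendix

\section{An estimate for logarithmic derivatives}\label{sec:app}

The next lemma is a variant of classical estimates of Cartan and Nevanlinna. We include a proof because the exponent $2j/3<j$ is needed in Lemma~\ref{lem:step}.

\begin{lemma}\label{lem:logder}
Let $f$ be holomorphic on $B(0,1)$ with $|f|\le1$, and suppose that $\sup_{B(0,1/2)}|f|\ge\ee^{-Y}$ for some $Y\ge1$. Then, on a subset of $B(0,1/2)$ with at least nine tenths of its area,
\[
 |f|\ge\ee^{-CY},\qquad|(\ln f)'|\le CY,\qquad|(\ln f)^{(j)}|\le C_jY^{2j/3}\quad\text{for all }j\ge2 .
\]
\end{lemma}

\begin{proof}
Choose $w_0$ with $|w_0|\le1/2$ and $|f(w_0)|\ge\ee^{-Y}$. Let $w_1,\dots,w_m$ be the zeros of $f$ in $\overline{B(0,3/4)}$, counted with multiplicity. Their Blaschke factors have modulus at most $10/11$ at $w_0$, so $m\le CY$.

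The quotient $f/\prod_k(w-w_k)$ is bounded by $4^m$, and its modulus at $w_0$ is at least $2^{-m}\ee^{-Y}$. On $B(0,3/4)$ it has the form $\ee^h$ with $h$ holomorphic. Harnack's inequality gives $|\re h|\le CY$ on $B(0,5/8)$. Hence $|h^{(j)}|\le C_jY$ on $B(0,1/2)$ for $j\ge1$.

The function $V(w)=\sum_k|w-w_k|^{-3/2}$ has integral at most $CY$ over $B(0,1/2)$. Thus $V\le CY$ on a subset with nine tenths of the area. On this subset, the sums $\sum_k\bigl|\ln|w-w_k|\bigr|$ and $\sum_k|w-w_k|^{-1}$ are at most $CV\le CY$. Moreover, $\sum_k|w-w_k|^{-j}\le V^{2j/3}$ for $j\ge2$. The claim follows from $\ln f=h+\sum_k\ln(w-w_k)$.
\end{proof}

\end{document}
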